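\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\mse}{\operatorname{MSE}}

\begin{document}

\title{Linear Systems with Sparse Inputs and Missing Outputs: A Recovery Threshold and Polynomial-Time Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Convergence results for expectation-maximization with discrete and continuous unknowns concern stationarity, which does not bound the estimation error. We prove estimation guarantees for the problem that motivated these results. A known linear system with $n$ states, $m$ outputs, and $s$ active Gaussian inputs is observed along one trajectory. A fraction $\omega$ of the outputs arrives, at arbitrary times that do not depend on the inputs or the noise. Neither the active inputs nor the arrival times are given. Without noise, for generic systems with $m\le n$, a finite-buffer queue determines exactly which states are recoverable. The resulting threshold $s=\omega m$ is sharp when $n\ge2m$. Below it, a polynomial-time algorithm finds the support and all recoverable states with probability $0.9$, from a horizon polynomial in $n$, the bit length, and the inverse gap to the threshold. With noise of variance $\sigma^2$, for every exponentially stable system, we estimate the noise-free received outputs in expected polynomial time. The error per step exceeds that of the Kalman smoother that knows the input variances and arrival times by at most $\sigma^2(\epsilon s+\mathrm{polylog})$. For fixed $\epsilon$, $\omega$, and stability margin, a horizon polylogarithmic in the dimensions and the signal-to-noise ratio suffices.
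\end{abstract}

\section{Introduction}
Sparse Bayesian learning (SBL) places a Gaussian prior on a sparse signal and fits the prior variances, usually by expectation-maximization (EM)~\cite{wipf2007}. In~\cite{joseph2022}, this approach was applied to a linear dynamical system whose inputs share a small support and whose outputs go missing at unknown times. The variances are continuous and the missing-data indicators are binary, so the classical theory of EM~\cite{wu1983} does not apply. Joseph~\cite{joseph2024} extended that theory to mixed-integer parameters, with conditions for the limit points to be stationary in the continuous variables. Stationarity leaves two questions open. Which states can be recovered at all? Can an efficient algorithm do as well as a genie that knows both the variances and the missing pattern?

Existing guarantees do not answer these questions. The support recovery results for SBL in~\cite{khanna} concern a global maximizer of the likelihood and use restricted isometry constants. For dynamical systems with sparse inputs, there are Bayesian smoothers~\cite{chakraborty}, and conditions for $\ell_1$ recovery and for invertibility with all outputs available~\cite{poe2023,poe2024}; see the survey~\cite{ballotta}. Subspace methods need no incoherence, but they need many snapshots taken through the same matrix~\cite{feng,kim}. Missing outputs remove this structure, because a window of length $T$ can show $2^T$ different patterns. Distributed compressive sensing allows a different matrix for each snapshot, but takes these matrices to be Gaussian~\cite{baron}. For one snapshot and a worst-case matrix, there are computational lower bounds for sparse estimators~\cite{zhang}, and positive results when the support is random~\cite{chandrasekaran}. Finally, filtering with uncertain or intermittent observations~\cite{nahi,sinopoli} takes the input covariance as known.

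We give three results. The first is a global guarantee for an online variant of SBL when every sample is seen through its own known, randomly drawn projection, under a fourth-moment condition. The second concerns noiseless generic systems with $m\le n$. It identifies the recoverable states for every missing pattern, and it recovers them in polynomial time from a polynomially long trajectory when $s<\omega m$. The third concerns noisy, exponentially stable systems, with no incoherence or observability condition. It estimates the noise-free received outputs as well as the genie does, up to $\epsilon s$ plus a polylogarithmic term per step, in units of the noise variance. These guarantees are for the algorithms constructed here, and not for the EM iteration of~\cite{joseph2022}. Running times count exact arithmetic operations.

\section{Statistical Model and Global Guarantee}
Let $B_1,\dots,B_n\in\R^{N\times N}$ be known nonzero positive semidefinite matrices with $\tr B_i\le1$. For $\gamma\in\R^n_+$, put
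\begin{equation}
R(\gamma)=\sum_i\gamma_iB_i,\qquad \Sigma(\gamma)=I+R(\gamma).
\end{equation}
A sample is a pair $(\alpha,y)$ with
\begin{equation}\label{eq:model}
y=\Pi_\alpha(z+w).
\end{equation}
Here, $z$ has mean zero and covariance $R(\gamma^*)$, and $w\sim\mathcal N(0,I)$. The pattern $\alpha$ has an unknown distribution on a finite set, and $\Pi_\alpha$ is a known matrix with orthonormal rows (possibly none). The variables $\alpha,z,w$ are independent.

For a matrix $X\in\R^{N\times N}$, write $X_\alpha=\Pi_\alpha X\Pi_\alpha^\T$. Define
\begin{align}
p_{i,\alpha}(\gamma)&=\tr\big(\Sigma_\alpha(\gamma)^{-1}B_{i,\alpha}\big),\\
q_i(\gamma;\alpha,y)&=y^\T\Sigma_\alpha(\gamma)^{-1}B_{i,\alpha}\Sigma_\alpha(\gamma)^{-1}y.
\end{align}
These are the usual E-step statistics of SBL. The Wiener filter with parameter $\gamma$ is $G(\gamma,\alpha)=I-\Sigma_\alpha(\gamma)^{-1}$. Its trace is $d_\alpha(\gamma)=\sum_i\gamma_ip_{i,\alpha}(\gamma)$, and its error is
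\begin{equation}
\mse(\gamma)=\E\|G(\gamma,\alpha)y-\Pi_\alpha z\|^2.
\end{equation}
We write $p_i$ and $d$ for the values obtained with $\Pi_\alpha=I$, and a bar denotes an average over $\alpha$. The best linear filter has error $b=\mse(\gamma^*)=\bar d(\gamma^*)$.

The algorithm takes $\epsilon\in(0,1]$ and constants $\Lambda,\kappa,\chi\ge1$, and sets
\begin{gather*}
\beta=\epsilon/18,\quad \lambda=1+\beta,\quad \nu=\beta/(4\chi),\quad\eta=\nu/(72\kappa),\\
L=\log(3n\Lambda/\beta),\quad r_0=\lceil12L^2\rceil,\quad J=\lceil4L/(\eta\nu)\rceil.
\end{gather*}
It starts from $\gamma^{(0)}=0$. Round $r$ sets $\gamma=\gamma^{(r)}$ and $v^1_i=1/n$. For $t=1,\dots,J$, it puts $\gamma^t=(\gamma+v^t)/2$, takes a new sample $(\alpha,y)$, and computes
\begin{align}
X_i&=\frac{q_i(\gamma^t;\alpha,y)-\lambda p_{i,\alpha}(\gamma)+\nu p_i(\gamma^t)}{p_i(\gamma)},\label{eq:X}\\
v_i^{t+1}&=\min\{\Lambda,\;v_i^t(1+\eta X_i)\}.\label{eq:update}
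\end{align}
The round ends with $\gamma^{(r+1)}=J^{-1}\sum_{t=1}^J\gamma^t$. The output is $\hat\gamma=\gamma^{(r)}$, with $r$ uniform on $\{r_0,\dots,2r_0-1\}$. We call this procedure \emph{online SBL}.

To measure the fit, let $h(\mu)=(\mu-1)^2/(\mu+1)$ and
\begin{gather}
M(\gamma,\alpha)=\Sigma_\alpha(\gamma)^{-1/2}\Sigma_\alpha(\gamma^*)\Sigma_\alpha(\gamma)^{-1/2},\\
H_\alpha(\gamma)=\tr h(M(\gamma,\alpha)),\quad U(\gamma)=\sum_i\gamma_i^*p_i(\gamma).
\end{gather}

\begin{theorem}\label{thm:general}
Let the samples be independent copies of \eqref{eq:model}, and suppose that:
\begin{enumerate}
\item $\gamma^*\in[0,\Lambda]^n$.
\item $\E(a^\T(z+w))^4\le\kappa\,(a^\T\Sigma(\gamma^*)a)^2$ for all $a\in\R^N$.
\item $d(\gamma)\le\chi(1+\bar d(\gamma))$ for all $\gamma\in\R^n_+$.
\end{enumerate}
Then online SBL uses $O(\kappa\chi^2L^3/\epsilon^2)$ samples, at a cost of $O(nN^2+N^3)$ operations each, and
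\begin{gather}
\E\mse(\hat\gamma)\le b+\epsilon(b+1),\label{eq:main1}\\
\E\bar H(\hat\gamma)\le\tfrac{\epsilon}{2}(b+1),\qquad \E U(\hat\gamma)\le36\chi(b+1).\label{eq:main2}
\end{gather}
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:general}.
\end{proof}

Condition 2 holds with $\kappa=3$ for Gaussian signals. Condition 3 always holds with $\chi=N$. It also holds with $\chi=T/\omega$ if $\Pi_\alpha$ selects among $T$ coordinate blocks and keeps each with probability at least $\omega$ (Lemma~\ref{lem:dof}). No pattern has to occur twice, and no complete sample has to occur at all.

Several ingredients are borrowed. The outer loop linearizes the log-determinant, as in~\cite{wipf2008}. The inner loop is a product update with an entropy potential~\cite{kivinen,cesa}, and gradient truncation is used for positive linear programs in~\cite{allenzhu}. Nonnegative combinations of a matrix dictionary are recovered in~\cite{jambulapati}, with access to the target matrix itself. Missing data are handled by the last term of \eqref{eq:X}, which is the gradient of a D-optimal design criterion~\cite{kiefer}. It keeps the complete-data quantity $U$ bounded, so that a single normalization $p_i(\gamma)$ serves all patterns.

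\section{Analysis of Estimation for a Linear System with Missing Outputs}
We now turn to the model of~\cite{joseph2022,joseph2024}. For $k=1,\dots,K$, let
\begin{equation}\label{eq:lds}
x_k=Dx_{k-1}+u_k,\qquad y_k=\alpha_k^*Ax_k+w_k,
\end{equation}
where $x_0=0$, and $D\in\R^{n\times n}$ and $A\in\R^{m\times n}$ are known. The vectors $u_k\sim\mathcal N(0,\Gamma^*)$ and $w_k\sim\mathcal N(0,\sigma^2I)$ are all independent. Here, $\sigma$ is known, while $\Gamma^*=\operatorname{diag}\{\gamma^*\}$ and its support $S$ are unknown. The pattern $\alpha^*\in\{0,1\}^K$ is fixed, arbitrary, and unknown. A random pattern independent of the inputs and noise, such as the Markov chain of~\cite{joseph2022}, is covered by conditioning on it. We write $Y=(y_1,\dots,y_K)$.

Consider first $\sigma=0$, with $s=|S|\ge1$. Each step adds $s$ unknowns, each received output supplies $m$ equations, and the state stores at most $n$ unknowns. This count suggests the queue $Q_0=0$,
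\begin{equation}\label{eq:queue}
Q_k=\max\{\min(Q_{k-1}+s,\,n)-m\alpha_k^*,\;0\}.
\end{equation}
It \emph{overflows} at time $k$ if $Q_{k-1}+s>n$. We call $x_k$ \emph{recoverable} if it is almost surely a function of $Y$ when $\gamma^*$ and $\alpha^*$ are given. Otherwise its conditional law has no atoms, and every estimator misses it almost surely.

\begin{theorem}\label{thm:state}
Let $\sigma=0$ and $m\le n$. There are proper algebraic sets $\mathcal Z_1\subseteq\mathcal Z_2\subseteq\cdots$ of pairs $(D,A)$, depending only on $m$ and $n$, with the following properties.
\begin{enumerate}
\item Let $(D,A)\notin\mathcal Z_K$. Then $x_k$ is recoverable if and only if $Q_{k'}=0$ for some $k'\in[k,K]$ with no overflow at the times in $(k,k']$.
\item Let $\sum_k\alpha_k^*\ge\omega K$ and $s\le\omega m-\xi$ for a known $\xi\in(0,1]$, and let $(D,A)\notin\mathcal Z_{\lceil4n/\xi\rceil}$. For a known integer $\ell\ge1$, suppose that the entries of $D$ and $A$ lie in $2^{-\ell}\mathbb Z\cap[-2^\ell,2^\ell]$ and that the nonzero $\gamma_i^*$ lie in $[2^{-\ell},2^\ell]$. If $K\ge(2n\ell/\xi)^C$, for an absolute constant $C$, then a polynomial-time algorithm returns $S$, $\alpha^*$, and every recoverable state with probability at least $0.9$.
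\end{enumerate}
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:state}.
\end{proof}

Part 1 places the threshold at $s=\omega m$. Every received output with $Q_k>0$ removes $m$ of the $sK$ arrivals. Hence, at least $(\omega-s/m)K$ states are recoverable for \emph{every} pattern with $\omega K$ or more received outputs. Conversely, let $s>\omega m$, $n\ge2m$, and $\alpha^*_k=\lfloor\omega k\rfloor-\lfloor\omega(k-1)\rfloor$. Induction gives $Q_k>m(\omega k-\lfloor\omega k\rfloor)$ for all $k\ge1$, so no state is recoverable. Part 2 reaches this threshold efficiently, and it does not require stability.

The queue is a finite-buffer relative of the information debt of streaming codes~\cite{martinian}; see also~\cite{tomas}. Generic ranks of transfer matrices are described by disjoint paths in~\cite{woude}. Here, we must show that the count is attained for every pattern even though the same $D$ and $A$ act at every step.

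Next, let $\sigma>0$. We make no observability assumption, so the states need not be identifiable. We therefore estimate the noise-free received outputs $Z=(\alpha_k^*Ax_k)_{k\le K}$. Let $\mse^*=\E\|Z-\E[Z|Y]\|^2$ be the error of the Kalman smoother that knows $\gamma^*$ and $\alpha^*$. No estimator has a smaller error, and $\mse^*\le\sigma^2|S|K$.

\begin{theorem}\label{thm:noisy}
Let $\sigma>0$ and $\epsilon\in(0,1]$. Suppose that, for known $s,P\ge1$, $\omega\in(0,1]$, and $\varrho\in(0,1)$:
\begin{enumerate}
\item $|S|\le s$ and $\sum_k\alpha_k^*\ge\omega K$.
\item $\|AD^j(\Gamma^*)^{1/2}\|_F^2\le\sigma^2P\varrho^j$ for all $j\ge0$.
\end{enumerate}
Put $L_0=\log(KmnP)$ and $\tau=\lceil30L_0/(1-\varrho)\rceil$. There is an absolute constant $C$ such that, if $K\ge2$ and $K\ge C(\tau/(\epsilon\omega))^{18}$, an estimator computable in expected polynomial time satisfies
\begin{equation}\label{eq:noisy}
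\E\|\hat Z-Z\|^2\le\mse^*+\sigma^2K\Big(\epsilon s+\frac{C\tau L_0}{\omega}\Big).
\end{equation}
Suppose further that $\lim_k\operatorname{Cov}(Ax_k)$ has at least $\epsilon s+CL_0$ eigenvalues above $\sigma^2/\omega$. Then the term $C\tau L_0/\omega$ can be dropped, and the estimator finds all $\alpha^*_k$ with $k\ge\tau$ with probability at least $1-1/K$.
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:noisy}.
\end{proof}

Condition 2 holds, for suitable $P$ and $\varrho$, whenever $D$ has spectral radius below one. No coherence or restricted eigenvalue appears in the theorem.

An additive term of order $\sigma^2K$ cannot be avoided in general. Take $m=n=1$, $D=0$, $A=1$, and $\gamma^*=\sigma^2$, and drop one output at random from each consecutive pair. The genie's estimate $\alpha^*_ky_k/2$ then has expected conditional variance $c\sigma^2$ given $Y$, for an absolute $c>0$.

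\section{Conclusion}
For generic noiseless systems, we characterized the recoverable states by a queue and recovered them in polynomial time below the threshold $s=\omega m$. For stable noisy systems, we came within a small additive term of the genie-aided output error on a single trajectory. The exponents and constants in our horizon bounds are large, so the algorithms establish tractability and are not tuned for practice. It remains open whether the polylogarithmic term in \eqref{eq:noisy} can be made constant in polynomial time.

\appendices
\section{Proof of Theorem~\ref{thm:general}}\label{app:general}
We show that each round contracts a potential function, up to a small error. All iterates lie in $[0,\Lambda]^n$, and $v^t>0$ because $X_i\ge-\lambda$. With $M=M(\gamma,\alpha)$, define
\begin{align*}
U_\alpha(\gamma)&=\textstyle\sum_i\gamma_i^*p_{i,\alpha}(\gamma),\\
F_\alpha(\gamma)&=\tr(M-I-\log M)+\beta\log\det\Sigma_\alpha(\gamma).
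\end{align*}
We begin with three lemmas.

\begin{lemma}\label{lem:basic}
Fix $\alpha$ and $\gamma\in[0,\Lambda]^n$, and put $\Delta=G(\gamma,\alpha)-G(\gamma^*,\alpha)$. Then:
\begin{enumerate}
\item[(a)] $0\le p_{i,\alpha}\le p_i\le1$.
\item[(b)] Given $\alpha$, the excess error of $G(\gamma,\alpha)$ over $G(\gamma^*,\alpha)$ lies between $\|\Delta\|_F^2$ and $2H_\alpha$.
\item[(c)] $U_\alpha\le3d_\alpha(\gamma^*)+H_\alpha$.
\item[(d)] $\beta d_\alpha\le F_\alpha\le3L(H_\alpha+\beta d_\alpha)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The matrix $\Sigma^{1/2}\Pi_\alpha^\T\Sigma_\alpha^{-1}\Pi_\alpha\Sigma^{1/2}$ is an orthogonal projection. So $\Pi_\alpha^\T\Sigma_\alpha^{-1}\Pi_\alpha\preceq\Sigma^{-1}\preceq I$.

(b) By the orthogonality principle, the excess equals
\[
\tr\big(\Delta\Sigma_\alpha(\gamma^*)\Delta\big)=\tr\big(\Sigma_\alpha^{-1}(M-2I+M^{-1})\big).
\]
The left side is at least $\|\Delta\|_F^2$. Since $\Sigma_\alpha^{-1}\preceq I$ and $\Sigma_\alpha^{-1}\preceq M$, an eigenvalue $\mu$ of $M$ contributes at most $\min(1,\mu)(\mu-1)^2/\mu\le2h(\mu)$ to the right side.

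(c) The matrix $M'=\Sigma_\alpha(\gamma^*)^{1/2}\Sigma_\alpha^{-1}\Sigma_\alpha(\gamma^*)^{1/2}$ has the same eigenvalues as $M$, and $U_\alpha=\tr(M'G(\gamma^*,\alpha))$. Now use $M'\preceq3I+h(M')$ and $0\preceq G(\gamma^*,\alpha)\preceq I$.

(d) The eigenvalues of $\Sigma_\alpha$ lie in $[1,e^L]$. This gives $d_\alpha\le\log\det\Sigma_\alpha\le(1+L)d_\alpha$ and $\mu\ge e^{-L}$. For $\mu\ge1$, the inequality $\log\mu\ge2(\mu-1)/(\mu+1)$ gives $\mu-1-\log\mu\le h(\mu)$. For $\mu<1$, the logarithmic series gives
\[
\mu-1-\log\mu\le(1-\mu)^2(\tfrac12-\log\mu)\le3Lh(\mu).\qedhere
\]
\end{proof}

For a round that starts at $\gamma$, we write $p_i$ and $p_{i,\alpha}$ for the values at $\gamma$. For $v\in\R_+^n$ and $\gamma_v=(\gamma+v)/2$, define the convex function
\begin{multline*}
\phi_\alpha(v)=\frac\lambda2\sum_ip_{i,\alpha}(v_i-\gamma_i)\\
+\tr\big([\Sigma_\alpha(\gamma_v)^{-1}-\Sigma_\alpha(\gamma)^{-1}]\Sigma_\alpha(\gamma^*)\big).
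\end{multline*}
Its partial derivatives are $(\lambda p_{i,\alpha}-\tilde q_i)/2$, where $\tilde q_i=\E[q_i(\gamma_v;\alpha,y)\,|\,\alpha]$. The next lemma shows that large derivatives may be truncated when we compare with $\gamma^*$.

\begin{lemma}\label{lem:surrogate}
We have $F_\alpha(\gamma_v)-F_\alpha(\gamma)\le\phi_\alpha(v)$ and
\begin{equation}\label{eq:gain}
2\phi_\alpha(\gamma^*)=-H_\alpha(\gamma)+\beta\big(U_\alpha(\gamma)-d_\alpha(\gamma)\big).
\end{equation}
Moreover,
\begin{multline}\label{eq:trunc}
2\big(\phi_\alpha(v)-\phi_\alpha(\gamma^*)\big)\le\sum_iv_i(\lambda p_{i,\alpha}-\tilde q_i)\\
-\sum_i\gamma_i^*\big(\lambda p_{i,\alpha}-\min(\tilde q_i,4p_{i,\alpha})\big).
\end{multline}
\end{lemma}
\begin{proof}
Up to a constant, $F_\alpha=\lambda\log\det\Sigma_\alpha+\tr(\Sigma_\alpha^{-1}\Sigma_\alpha(\gamma^*))$. The first claim follows from the concavity of $\log\det$. Next,
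\[
2\phi_\alpha(\gamma^*)=\tr\big(\lambda(M-I)+4(I+M)^{-1}M-2M\big).
\]
Together with $\tr(M-I)=U_\alpha-d_\alpha$, this gives \eqref{eq:gain}.

Let $\gamma^\circ$ be $\gamma^*$ with its entries in $\mathcal H=\{i:\tilde q_i>4p_{i,\alpha}\}$ set to zero. By convexity,
\[
2\big(\phi_\alpha(v)-\phi_\alpha(\gamma^\circ)\big)\le\sum_i(v_i-\gamma_i^\circ)(\lambda p_{i,\alpha}-\tilde q_i).
\]
Put $E=\Sigma_\alpha(\gamma)^{-1/2}R_\alpha(\gamma^*-\gamma^\circ)\Sigma_\alpha(\gamma)^{-1/2}$, so that $0\preceq E\preceq M$. The resolvent identity gives
\begin{multline*}
2\big(\phi_\alpha(\gamma^\circ)-\phi_\alpha(\gamma^*)\big)\\
=-\lambda\tr E+4\tr\big((I+M-E)^{-1}E(I+M)^{-1}M\big).
\end{multline*}
Both $(I+M-E)^{-1}$ and $(I+M)^{-1}M$ have norm at most one. So the right side is at most $(4-\lambda)\tr E=(4-\lambda)\sum_{i\in\mathcal H}\gamma_i^*p_{i,\alpha}$. Adding the two bounds proves \eqref{eq:trunc}.
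\end{proof}

\begin{lemma}\label{lem:round}
Conditionally on the start $\gamma$ of a round, its end $\gamma^+$ satisfies
\begin{multline*}
\E\Big[\bar F(\gamma^+)+\frac\nu2U(\gamma^+)-\nu d(\gamma^+)\Big]\\
\le\bar F(\gamma)+\bar\phi(\gamma^*)+\frac\nu4U(\gamma)+\frac\nu8.
\end{multline*}
\end{lemma}
\begin{proof}
Let
\[
\Psi(v)=\sum_ip_i\big(\gamma_i^*\log(\gamma_i^*/v_i)-\gamma_i^*+v_i\big)\ge0.
\]
Then $\Psi(v^1)\le LU(\gamma)+1$. The cap in \eqref{eq:update} cannot increase $\Psi$, because $\Lambda\ge\gamma_i^*$. Hence,
\[
\Psi(v^{t+1})-\Psi(v^t)\le\sum_ip_i\big(\eta v_i^tX_i-\gamma_i^*\log(1+\eta X_i)\big).
\]
Condition on the past and on $\alpha$. Let $X_i'$ be $X_i$ with $q_i$ multiplied by $\min(1,4p_{i,\alpha}/\tilde q_i)$, or by one if $\tilde q_i=0$. Then $X_i\ge X_i'\ge-\lambda$.

The statistic $q_i$ is a sum of squares of linear forms in $z+w$. Condition 2 and Minkowski's inequality therefore give $\E q_i^2\le\kappa\tilde q_i^2$. Also, $p_{i,\alpha}\le p_i$, and $p_i(\gamma^t)\le2p_i$ because $\Sigma(\gamma^t)\succeq\Sigma(\gamma)/2$. Thus,
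\[
\E(X_i')^2\le(4\sqrt\kappa+2\nu)^2+\lambda^2\le18\kappa.
\]
Since $\log(1+x)\ge x-x^2$ for $x\ge-1/2$, we obtain
\begin{multline*}
p_i\E\log(1+\eta X_i)\ge-18\kappa\eta^2p_i\\
+\eta\big(\min(\tilde q_i,4p_{i,\alpha})-\lambda p_{i,\alpha}+\nu p_i(\gamma^t)\big).
\end{multline*}
We now apply \eqref{eq:trunc}, use $\sum_iv_i^tp_i(\gamma^t)\le2d(\gamma^t)$, and average over $\alpha$. Given the past, this yields
\begin{multline*}
\frac{\E\Psi(v^{t+1})-\Psi(v^t)}{2\eta}\le\bar\phi(\gamma^*)+9\kappa\eta U(\gamma)\\
-\Big[\bar\phi(v^t)+\frac\nu2U(\gamma^t)-\nu d(\gamma^t)\Big].
\end{multline*}
The bracket is convex in $v^t$, since $U$ is convex and $d$ is concave. Average over $t$, and apply Jensen's inequality and the first claim of Lemma~\ref{lem:surrogate}. The result follows from $9\kappa\eta=\nu/8$ and $\Psi(v^1)/(2\eta J)\le\nu(U(\gamma)+1)/8$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:general}}
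Define $e_0=\frac32\beta(b+1)$ and
\[
V=\bar F+\frac\nu2U-\frac\beta4\bar d,\qquad W=\bar H+\beta\bar d+\nu U.
\]
Lemma~\ref{lem:basic}(d) gives $0\le V\le3LW$, and Condition 3 gives $\nu d\le\beta(1+\bar d)/4$. By Lemma~\ref{lem:round} and \eqref{eq:gain}, with the right side evaluated at $\gamma$,
\[
\E V(\gamma^+)\le V-\frac{\bar H}2-\frac\beta4\bar d-\frac\nu4U+\frac\beta2\bar U+\frac\nu8+\frac\beta4.
\]
Since $\bar U\le3b+\bar H$ by Lemma~\ref{lem:basic}(c), it follows that
\begin{equation}\label{eq:contract}
\E V(\gamma^+)\le V-\frac W4+e_0\le\Big(1-\frac1{12L}\Big)V+e_0.
\end{equation}
We have $V(0)\le2n\Lambda\le\beta e^L$. So $\E V(\gamma^{(r_0)})\le\beta+12Le_0\le13Le_0$. Summing the first inequality of \eqref{eq:contract} over $r_0\le r<2r_0$, and using $L\ge3$, gives
\[
\E W(\hat\gamma)\le4e_0(1+13L/r_0)\le6e_0=9\beta(b+1).
\]
This implies \eqref{eq:main2}, and Lemma~\ref{lem:basic}(b) then gives \eqref{eq:main1}. The number of samples is at most $2r_0J$. \qed

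\section{Proof of Theorem~\ref{thm:state}}\label{app:state}
We first compute the ranks of the input-output maps, using the following classical fact.

\begin{lemma}[\cite{lindstrom,gessel}]\label{lem:lgv}
In a finite acyclic directed graph, form the matrix that counts the paths from each source to each sink. Its minor on $r$ sources and $r$ sinks is the sum, over all systems of $r$ vertex-disjoint paths joining them, of the sign of the induced matching.
\end{lemma}

We allow three kinds of observation at time $k$: nothing, $Ax_k$, or $x_k$. We record them as $c_k=0$, $m$, or $n$, respectively. The initial state is either zero, with $Q_0=0$, or a free variable, with $Q_0=n$. For a support of size $s$, put $f_0=0$ and
\begin{gather*}
a_k=\min(Q_{k-1}+s,n),\qquad Q_k=\max(a_k-c_k,0),\\
f_k=f_{k-1}+\min(a_k,c_k).
\end{gather*}
Thus, $f_k$ is the total service of the queue up to time $k$.

\begin{lemma}\label{lem:rank}
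Outside a proper algebraic set $\mathcal Z_K$ of pairs $(D,A)$, the following holds for all $t\le K$, all supports, and all the choices above. The linear map from the supported inputs (and from $x_0$, if free) to the observations up to time $t$ has rank $f_t$.
\end{lemma}
\begin{proof}
Let $r_k$ be the rank up to time $k$. Let $r_k'$ be the rank when $x_k$ is appended to these observations. For every system,
\[
r_k'\le\min(r'_{k-1}+s,\,r_{k-1}+n),\quad r_k\le\min(r_{k-1}+c_k,\,r_k').
\]
The pair $(f_k,f_k+Q_k)$ satisfies the same relations with equality and has the same initial values. So $r_t\le f_t$. The minors are polynomials in $(D,A)$, and there are finitely many choices. It therefore suffices to construct one system with $r_t\ge f_t$.

Take a rectangular grid with edges directed right and up. Attach a source to the left end of each row and a sink to the top of each column. Any $r$ sources can be joined to any $r$ sinks by nested, disjoint L-shaped paths. Redraw this planar graph as a box with its sources on the left and its sinks on the right.

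One \emph{stage} is a box with $2n$ sources and $n$ sinks, followed by a box with $n$ sources and $m+2n$ sinks. Place $t$ identical stages from left to right. The lowest $n$ sinks of a stage feed the highest $n$ sources of the next. The lower $n$ sources of each stage are the inputs, and they are wired to the bottom boundary. The upper $m+n$ sinks are wired to the top boundary. The highest $n$ sources of the first stage represent $x_0$.

In this network, and in each box, the sources and sinks lie on disjoint arcs of the boundary of a disc. All disjoint path systems between two given sets thus induce the same matching. By Lemma~\ref{lem:lgv}, a minor is nonzero as soon as one such system exists.

Let $[D'\;B']$ be the path matrix of the first box. Let $A',A'',F'$ be the row blocks of the path matrix of the second, with $m,n,n$ rows. The matrices $B',A'',F'$ are invertible. The network realizes
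\[
x_k=F'(D'x_{k-1}+B'u_k).
\]
Its top sinks read $A'(F')^{-1}x_k$ and the invertible image $A''(F')^{-1}x_k$ of the state. Changing state coordinates by $(F'B')^{-1}$ gives a system of the form \eqref{eq:lds}.

It remains to route paths as the queue prescribes. At stage $k$, there are $Q_{k-1}$ incoming paths and $s$ new ones. Pass $a_k$ of them through the first box and discard the others. Send $\min(a_k,c_k)$ to observed sinks, and send the remaining $Q_k$ to the next stage. This yields $f_t$ disjoint paths ending at observed sinks, so $r_t\ge f_t$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:state}}
\emph{Part 1.} The supported inputs have a nondegenerate Gaussian law. So $x_k$ is recoverable exactly when observing it does not increase the rank. Let $Q'$ be the queue with $c_k$ changed to $n$. Then $Q'_k=0$ and $Q'\le Q$ throughout.

Total service equals arrivals minus overflow minus final backlog. By Lemma~\ref{lem:rank}, the increase in rank is therefore
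\[
Q_K-Q_K'+\sum_{j>k}\big[(Q_{j-1}+s-n)_+-(Q'_{j-1}+s-n)_+\big],
\]
a sum of nonnegative differences. If $Q$ reaches zero at some $k'\ge k$ with no overflow in $(k,k']$, all of them vanish. Otherwise, $Q'_j<Q_j$ holds from time $k$ until just before the next overflow, or until time $K$ if there is none. One of the differences is then positive.

\emph{Part 2.} The columns of $A$ are nonzero by Lemma~\ref{lem:rank}. So $\alpha^*_k=1$ exactly when $y_k\ne0$, almost surely. Once $S$ is known, a linear solve gives all recoverable states. It remains to find $S$.

Put $T=\lceil4n/\xi\rceil$ and $N=mT$, and cut the trajectory into $\lfloor K/T\rfloor\ge T$ disjoint windows of length $T$. In one window, the stacked vectors $Ax_k$ equal
\[
\mathcal Ox+\sum_{i\in S}\Phi_iu^i.
\]
Here, $x$ is the state before the window, $u^i\in\R^T$ collects input $i$, and $\mathcal O,\Phi_i$ are known matrices.

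Call a window with $r$ received outputs \emph{good} if $mr-sT>n$. The average of $mr-sT$ over the windows is at least $\xi T-n\ge3n$, and its maximum is at most $nT$. So at least a fraction $2/T$ of the windows is good.

In a good window, the queue started from $Q_0=n$ serves at most $n+sT<mr$. Hence, $a_k<m\le n$ at some received time. Replacing $s$ by $s+1$ raises the service at that time and lowers it at no time. By Lemma~\ref{lem:rank}, on the received rows of a good window,
\begin{equation}\label{eq:jump}
\operatorname{rank}[\mathcal O\;\Phi_S\;\Phi_j]>\operatorname{rank}[\mathcal O\;\Phi_S]\quad\text{for all }j\notin S.
\end{equation}

The matrix $2^{\ell(T+1)}[\mathcal O\;\Phi_1\cdots\Phi_n]$ has integer entries of polynomial bit length. The product of the nonzero squared singular values of an integer matrix is at least one, by the Cauchy--Binet formula. So we can compute $\delta\in(0,1]$, with $\log(1/\delta)$ polynomial in $n,\ell,T$, that has two properties. Every nonzero squared singular value of every submatrix of $[\mathcal O\;\Phi_1\cdots\Phi_n]$ is at least $\delta$, and $\|\Phi_i\|_F^2\le1/\delta$ for all $i$. Set
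\[
B_i=\delta\Phi_i\Phi_i^\T,\quad U_0=7200N^2,\quad\Lambda_0=2U_0/\delta^2.
\]

For a window with pattern $\alpha$, consider the vectors that are supported on the received rows and orthogonal to the columns of $\mathcal O$. Let the rows of $\Pi_\alpha$ be an orthonormal basis of this space. Apply $\Pi_\alpha$ to the outputs, multiply by $(2^\ell\Lambda_0\delta)^{1/2}$, and add standard Gaussian noise. This removes $x$, so different windows give independent data of the form \eqref{eq:model}. From now on, $\gamma^*$ denotes the rescaled variances, whose nonzero entries lie in $[\Lambda_0,4^\ell\Lambda_0]$.

Run online SBL on uniformly drawn windows, with $\Lambda=4^\ell\Lambda_0$, $\kappa=3$, $\chi=N$, and $\epsilon=1/(400NT)$. It needs polynomially many windows. For $C$ large, no window is drawn twice with probability at least $0.99$, and on this event the data can be coupled to independent samples. Since $b\le N$, \eqref{eq:main2} and Markov's inequality show that, with probability at least $0.97$,
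\begin{equation}\label{eq:event}
\bar H(\hat\gamma)\le1/(4T),\qquad U(\hat\gamma)\le U_0.
\end{equation}
The algorithm returns $\hat S=\{i:p_i(\hat\gamma)\le U_0/\Lambda_0\}$. The second bound in \eqref{eq:event} gives $S\subseteq\hat S$.

Suppose that $j\in\hat S\setminus S$, and take any good window. By \eqref{eq:jump}, on the received rows there is a unit vector $a$ in the range of $[\mathcal O\;\Phi_S\;\Phi_j]$ that is orthogonal to the range of $[\mathcal O\;\Phi_S]$. Padded with zeros, it lies in the row space of $\Pi_\alpha$. It satisfies $a^\T\Sigma(\gamma^*)a=1$ and $\|\Phi_j^\T a\|^2\ge\delta$. Since $B_j\preceq p_j(\hat\gamma)\Sigma(\hat\gamma)$, we get
\[
a^\T\Sigma(\hat\gamma)a\ge\delta^2\Lambda_0/U_0=2.
\]
So $M(\hat\gamma,\alpha)$ has an eigenvalue at most $1/2$, and $H_\alpha(\hat\gamma)\ge1/6$. Averaging over the windows gives $\bar H(\hat\gamma)\ge1/(3T)$, which contradicts \eqref{eq:event}. Hence, $\hat S=S$. \qed

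\section{Proof of Theorem~\ref{thm:noisy}}\label{app:noisy}
The estimator first learns the covariance of a single output without using the pattern. Then either this covariance reveals the pattern, or the signal is so weak that the genie gains little from the pattern and the dynamics. We need three lemmas.

\begin{lemma}\label{lem:dof}
For a covariance matrix $R$ and a coordinate set $\mathcal I$, let $d_{\mathcal I}=\tr(R_{\mathcal I}(I+R_{\mathcal I})^{-1})$. This set function is monotone and subadditive, and it is additive over uncorrelated disjoint sets. If each of $T$ coordinate blocks is kept with probability at least $\omega$, Condition 3 of Theorem~\ref{thm:general} holds with $\chi=T/\omega$.
\end{lemma}
\begin{proof}
Monotonicity follows as in Lemma~\ref{lem:basic}(a). Subadditivity follows from $(\Sigma^{-1})_{\mathcal I}\succeq(\Sigma_{\mathcal I})^{-1}$, and additivity is immediate. Finally, $d$ is at most the sum of its $T$ block values, and each of these is at most $\bar d/\omega$.
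\end{proof}

\begin{lemma}[{\cite[Lemma 1]{laurent}}]\label{lem:lm}
Let $\Omega\succeq0$ be nonzero, $\theta>0$, and $w\sim\mathcal N(0,I)$. Each of the events
\begin{align*}
w^\T\Omega w&\ge\tr\Omega+2\|\Omega\|_F\sqrt\theta+2\|\Omega\|\theta,\\
w^\T\Omega w&\le\tr\Omega-2\|\Omega\|_F\sqrt\theta
\end{align*}
has probability at most $e^{-\theta}$.
\end{lemma}

\begin{lemma}\label{lem:test}
Let $\Sigma,\Sigma^*\succeq I$, $M=\Sigma^{-1/2}\Sigma^*\Sigma^{-1/2}$, $G=I-\Sigma^{-1}$, and $g=\|G\|_F$. Suppose that $\tr h(M)\le\theta$ and $g\ge14\sqrt\theta>0$. Then the event
\begin{equation}\label{eq:test}
y^\T Gy>\tr G+g^2/2
\end{equation}
has probability at most $e^{-\theta}$ if $y\sim\mathcal N(0,I)$. It has probability at least $1-e^{-\theta}$ if $y\sim\mathcal N(0,\Sigma')$ with $\Sigma'\succeq\Sigma^*$.
\end{lemma}
\begin{proof}
The first claim follows from Lemma~\ref{lem:lm} with $\Omega=G$. For the second, let $M_-$ be $M$ with its eigenvalues capped at one, so that $\|I-M_-\|_F^2\le2\theta$. We have $\Sigma'\succeq\Sigma^{1/2}M_-\Sigma^{1/2}$ and $\Sigma^{1/2}G\Sigma^{1/2}=\Sigma-I\succeq G+G^2$. Hence, $y^\T Gy$ stochastically dominates $w^\T\Omega w$ for $\Omega=M_-^{1/2}(G+G^2)M_-^{1/2}$. This matrix satisfies
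\[
\|\Omega\|_F\le2g,\qquad\tr\Omega\ge\tr G+g^2-2g\sqrt{2\theta}.
\]
Since $(4+2\sqrt2)g\sqrt\theta<g^2/2$, Lemma~\ref{lem:lm} gives the claim.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:noisy}}
Take $\sigma=1$ and $\epsilon\le1/2$. We prove the claims with $O(\epsilon)$ in place of $\epsilon$, which suffices after rescaling $\epsilon$. All implied constants are absolute.

\emph{Step 1: Finite memory.} Replace $Ax_k$ by
\[
\zeta_k=\sum_{j<\tau}AD^ju_{k-j},
\]
where $u_k=0$ for $k\le0$. This changes $Z$ by at most $KP\varrho^\tau/(1-\varrho)\le e^{-28L_0}$ in mean square. Given the inputs, the two observation laws are shifts of a standard Gaussian. They can therefore be coupled to agree except with probability $e^{-14L_0}$.

Our estimator will satisfy $\|\hat Z\|\le\|Y\|$, and the fourth moments of $\|Y\|$ and $\|Z\|$ are $O(e^{4L_0})$. By the Cauchy--Schwarz inequality, the replacement changes its error by $O(1)$. Let $b^\circ\le sK$ be the genie's error in the new model. Applying the original genie's linear filter to the new model shows that $b^\circ\le\mse^*+O(1)$. We work in the new model from now on.

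Outputs at distance $\tau$ or more are now independent. On $\mathcal K=\{\tau,\dots,K\}$, the process $\zeta$ is stationary, and its marginal covariance $R_1$ has rank at most $s\tau$. The fraction $\omega_*$ of received times in $\mathcal K$ is at least $\omega/2$.

Put $T=\lceil\tau^2/\epsilon\rceil$. A \emph{window} is an interval of length $T$ that meets $\mathcal K$, with its positions outside $\mathcal K$ treated as unobserved. There are at most $2|\mathcal K|$ windows, and each time in $\mathcal K$ lies in exactly $T$ of them. The stationary covariances of one output and of one window have the form $\sum_i\gamma_i^*B_i$ with known $B_i$. After we drop the zero matrices and normalize the traces, Condition 1 of Theorem~\ref{thm:general} holds with $\Lambda=T\tau P$. Each position of a uniformly random window is received with probability at least $\omega/4$.

\emph{Step 2: The estimator.} Put $\theta=10\epsilon\omega s/\tau+12L_0$. For each target window, do the following.
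\begin{enumerate}
\item[(i)] Run online SBL $2\lceil16L_0\rceil+1$ times on single outputs at uniformly drawn times in $\mathcal K$. Treat them as fully observed, and use accuracy $\epsilon\omega/\tau^2$, $\kappa=6/\omega$, and $\chi=1$. Let $G_j$ be the resulting filters, and let $g_j=\|G_j\|_F$.
\item[(ii)] If the median of the $g_j$ is below $17\sqrt\theta$, return $G_1y_k$ at each target time.
\item[(iii)] Otherwise, label an output as received when \eqref{eq:test} holds for a majority of the $G_j$. With these labels, run online SBL on uniformly drawn windows, using accuracy $\epsilon$, $\kappa=3$, and $\chi=4T/\omega$. Apply the learned filter to the target outputs labeled as received, and return zero for the others.
\end{enumerate}
For $k\in\mathcal K$, we average the $T$ estimates so obtained. For the target $\{1,\dots,\tau-1\}$, we perform (i) and return $G_1y_k$. Every filter is a contraction, so $\|\hat Z\|\le\|Y\|$.

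For each target, all training positions are drawn in advance. We redraw them until the training times, the training windows, and the target are pairwise at distance at least $\tau$. With $X=\tau/(\epsilon\omega)$, Theorem~\ref{thm:general} requires $O(X^8)$ draws. An attempt thus fails with probability $O(X^{16}T/K)$, which is at most $\epsilon$ for $C$ large.

Consider the \emph{ideal} experiment that never redraws. Instead, it gives every draw an independent copy of the signal and noise, masked by the true pattern at that position. Conditioned on separation, it has the same law as the real experiment. So the real expectation of any nonnegative quantity is at most $1+2\epsilon$ times the ideal one. We analyze the ideal experiment.

\emph{Step 3: Labels.} The samples in (i) have signal covariance $\omega_*R_1$. Given the pattern, a linear form of a sample is Gaussian, with variance at most $1/\omega_*$ times its unconditional variance. So Condition 2 holds with $\kappa=3/\omega_*\le6/\omega$.

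Let $G_*=\omega_*R_1(I+\omega_*R_1)^{-1}$ and $g_*=\|G_*\|_F$. Since $\tr G_*\le s\tau$, each run has $\E\bar H\le\epsilon\omega s/\tau$. Call a run \emph{accurate} if $\bar H\le\theta$, which has probability at least $0.9$. By Hoeffding's inequality, a majority of the runs is accurate except with probability $e^{-10L_0}$.

Lemma~\ref{lem:basic}(b) gives $|g_j-g_*|\le1.5\sqrt\theta$ for accurate runs, and then the median obeys the same bound. Thus, case (ii) occurs only if $g_*<19\sqrt\theta$. In case (iii), every accurate run has $g_j\ge14\sqrt\theta$. By Lemma~\ref{lem:test}, all labels are then correct except with probability $K^2e^{-\theta}\le e^{-10L_0}$. By the Cauchy--Schwarz inequality, these exceptional events contribute $O(1)$ to the total error.

\emph{Step 4: The cost of windows.} Let $b_{\mathcal I}$ be the error of a genie restricted to the times $\mathcal I\cap\mathcal K$. It is the function of Lemma~\ref{lem:dof}, evaluated on the received coordinates. Put $b_1=\tr(R_1(I+R_1)^{-1})$ and $K_1=\omega_*|\mathcal K|$. Outputs in one residue class modulo $\tau$ are independent, so Lemma~\ref{lem:dof} gives $K_1b_1\le\tau b^\circ$.

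The windows form $T$ families of disjoint intervals. Deleting the first $\tau$ positions of each window makes the members of a family independent. Applying Lemma~\ref{lem:dof} again, we get
\begin{equation}\label{eq:windows}
\frac1T\sum_{\mathcal I}b_{\mathcal I}\le b^\circ+\frac\tau TK_1b_1\le b^\circ+\epsilon sK.
\end{equation}
The same residue classes show that the received signal covariance is at most $\tau(I\otimes R_1)$. Consequently,
\begin{equation}\label{eq:lower}
\frac1T\sum_{\mathcal I}b_{\mathcal I}\ge K_1\tr\big(R_1(I+\tau R_1)^{-1}\big).
\end{equation}

\emph{Step 5: The excess error.} By convexity, the error on $\mathcal K$ is at most $1/T$ times the sum of the window errors. The error on a window $\mathcal I$ equals $b_{\mathcal I}$ plus the mean squared distance to the restricted genie's estimate. We bound the contribution of this distance in each case.

In case (iii) with correct labels, the estimate equals the one computed from the true labels. A window covariance has rank at most $2sT$. By \eqref{eq:main1}, the latter estimate has excess at most $3\epsilon sT$ on average over the windows. This case contributes at most $6\epsilon sK$.

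Case (ii) contributes at most the unconditional excess of the filter $G_1$. Let $\mu_l$ be the eigenvalues of $R_1$. By \eqref{eq:main1} and \eqref{eq:lower}, this excess is at most
\begin{multline*}
K\Big[2\epsilon s+\sum_l\Big(\frac{\omega_*\mu_l}{1+\omega_*\mu_l}-\frac{\omega_*\mu_l}{1+\tau\mu_l}\Big)\Big]\\
\le K\Big[2\epsilon s+\frac{\tau}{\omega_*}g_*^2\Big].
\end{multline*}
Outside the exceptional events, this case requires $g_*^2<361\theta$. So it contributes $O(\epsilon sK+K\tau L_0/\omega)$.

At each time $k<\tau$, the signal covariance is at most $R_1$. The error of $G_1$ there is at most $1/\omega_*$ times its error under $\omega_*R_1$, which is $O(s\tau)$ in expectation. These times contribute $O(s\tau^2/\omega)=O(\epsilon sK)$. Adding the three contributions to \eqref{eq:windows} and multiplying by $1+2\epsilon$ proves \eqref{eq:noisy}.

Finally, assume the eigenvalue condition. The limiting covariance differs from $R_1$ by at most $e^{-28L_0}$ in norm. So each of its eigenvalues above $1/\omega$ yields some $\mu_l\ge1/(2\omega)$, which adds at least $1/25$ to $g_*^2$. After $\epsilon$ is rescaled and $C$ is taken large, the condition gives $g_*\ge19\sqrt\theta$. Case (ii) then occurs only on the exceptional events, which removes the term $C\tau L_0/\omega$. A union bound over the windows, together with the coupling of Step 1, shows that all labels are correct with probability at least $1-1/K$. \qed

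\end{document}
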